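\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A Short Proof of Persistent Safety for a Predictive Safety Filter with Corrected Terminal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Hu, Zhao and Liu proposed a safety filter for uncertain nonlinear systems that certifies rollouts of a learned policy by second-order cone programming. Their main theorem states that one successful certification keeps the system safe forever, given a curvature bound on the constraint set and a safe terminal controller. We give a short, self-contained proof, with one necessary correction: the terminal controller must take over one step earlier than in their algorithm. A scalar example shows that the theorem fails without this correction. The proof consists of a change of variables on the true trajectory and one induction. It needs neither the parameterization theorem of system level synthesis nor a comparison with an auxiliary linear system. It also yields their bound on the worst-case reach-avoid value. When the certified value is positive, that bound requires the curvature estimate on a correspondingly larger set, and a second example shows that the original set is not enough.
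\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters allow an untrusted controller to operate a constrained system. A predictive filter admits a proposed input only if it can certify a way back to a safe terminal set under every disturbance \cite{wabersich,bastani}. Li, Hu, Zhao and Liu \cite{li} obtain a candidate route from a learned reach-avoid policy and certify it with a second-order cone program (SOCP). Their main guarantee is persistent safety \cite[Theorem 5]{li}, which rests on a finite-horizon bound \cite[Theorem 4]{li}. Their results on training the policy are logically independent of these two theorems and are not treated here.

The existing proof follows the standard route of system level synthesis (SLS). It introduces an auxiliary linear system driven by a virtual disturbance, and describes its closed loop by a cited parameterization theorem. It then argues that the auxiliary system reproduces every behavior of the nonlinear one, transfers the constraints, and goes through the cases of the switching logic. These steps depend on each other. The comparison uses a bound on the linearization error, which is available only once the constraints are known to hold.

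\textbf{Contribution}: We work with the true trajectory alone. The feedback gain has the form $\Phi^u(\Phi^x)^{-1}$, so we apply $(\Phi^x)^{-1}$ to the tracking error and call the result $\xi$. The state and input errors are then $\Phi^x\xi$ and $\Phi^u\xi$ by definition, and the SOCP says that $\xi$ cannot leave the unit cube. The parameterization theorem, the auxiliary system and the inclusion of behaviors all disappear. What remains uses matrix multiplication, the triangle inequality and convexity.

We keep the system class, the SOCP and the assumptions of \cite{li}, namely a curvature bound, a safe terminal controller and a successful first certification. Two statements of \cite{li} are false as printed, and we prove them with the following corrections.
\begin{enumerate}
\item For persistent safety, the terminal controller must start at step $T$ of the stored plan, where $T$ is the horizon. Algorithm 1 of \cite{li} starts it at step $T+1$.
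\item For the finite-horizon bound with a value $V>0$, we require the curvature bound on the state constraint set relaxed by $V$. The filter accepts only $V\le0$, so this adds no hypothesis to persistent safety.
\end{enumerate}
Section \ref{sec:examples} gives counterexamples to both printed versions. We also cover singular $\Phi^x$, for which the gain of \cite{li} is undefined.

\textbf{Notation}: Absolute values and inequalities are entrywise, and $\one$ is the all-ones vector. Thus $|M|\one$ lists the one-norms of the rows of a matrix $M$, and $\|M\|_\infty$ is the largest of them.

\section{Related Work}

We first discuss the closest proofs and then the sources of the ideas used here.

\textbf{Robust Constraint Satisfaction via SLS}: Chen et al.\ bound polytopic model uncertainty, one time step after another, by a filtered virtual disturbance \cite{chen}. Leeman et al.\ extend this to nonlinear systems \cite[Propositions 3.2--3.4 and Theorem 3.1]{leemanB}. Theirs is the closest result to \cite[Theorem 4]{li}, and it is proved by parameterization, inclusion of reachable sets and constraint tightening. The most direct earlier nonlinear argument we know is \cite[Theorem III.1]{leemanA}. It treats additive disturbances and a different program, invokes the parameterization theorem, and then bounds the linearization error by induction on time. Later work also starts from the parameterization \cite{sieber,vision}. Induction on time and the term-by-term estimate of the residual come from this line of work and from \cite{li}.

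\textbf{Disturbance Coordinates}: Feedback on reconstructed disturbances is classical; see Goulart et al.\ \cite{goulart} and the tutorial \cite{furieri}. Our $\xi$ is the internal state of the usual SLS controller realization, which Anderson et al.\ \cite{anderson} and Ho \cite{ho} use to study robust stability. Sieber et al.\ recover one step of the virtual disturbance from measurements to prove recursive feasibility \cite{sieber}. The signal is therefore not new. The simplification comes from taking it as the starting point of the safety proof.

\textbf{Fallback-based Safety Filters}: Keeping a certified fallback until a new one is found is the principle behind predictive safety filters \cite{wabersich}, model predictive shielding \cite{bastani} and related schemes \cite{kim}. Our passage to the infinite horizon is an instance of it.

\section{Problem Formulation and Algorithm Design}

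\subsection{Problem Formulation}

The system is
\begin{equation}\label{system}
x_{k+1}=f(x_k,u_k)+g(x_k,u_k)d_k,\qquad d_k\in\D,
\end{equation}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, the maps $f,g$ are smooth, and $\D$ is the convex hull of a finite set $\mathcal{V}_\D$. Put
\[
h(x)=\max_i\,(H_xx-h_x)_i,\qquad l(x)=\max_i\,(R_xx-r_x)_i .
\]
The state constraint set is $\X=\{h\le0\}$, the target set is $\R=\{l\le0\}\subseteq\X$, and the input constraint set is $\U=\{u: H_uu\le h_u\}$. The reach-avoid value of a trajectory $x_0,\dots,x_T$ is $\max\{h(x_0),\dots,h(x_T),l(x_T)\}$.

As in \cite{li}, we are given a \emph{safe terminal controller} $\pi_{\rm terminal}:\X\to\U$. This means that every trajectory that starts in $\R$ and follows $\pi_{\rm terminal}$ stays in $\X$, for all disturbances. It may leave $\R$.

\subsection{Algorithm Design}

Fix a horizon $T\ge1$ and any policy $\pi_{\rm ra}$. A state $\bar x$ and a proposed input $\bar u$ determine the rollout
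\begin{equation}\label{rollout}
\begin{gathered}
z_0=\bar x,\qquad v_0=\bar u,\\
z_{k+1}=f(z_k,v_k),\quad v_{k+1}=\pi_{\rm ra}(z_{k+1}),\quad 0\le k<T.
\end{gathered}
\end{equation}
From it, the SOCP (\ref{socp}) below produces a value $V$ and a causal gain $K$. Algorithm \ref{alg} is the resulting filter. It is \cite[Algorithm 1]{li} with the test $k\le T$ replaced by $k<T$.

\begin{algorithm}[ht]
\caption{Safety filter with corrected switching}\label{alg}
\For{$t=0,1,2,\dots$}{
Form (\ref{rollout}) from $x_t$ and the proposed input, and solve (\ref{socp}).

\If{a feasible point with $V\le0$ is returned}{
Accept: store $z,v,K$ and set $s=t$.
}
Set $k=t-s$ and use the stored $z,v,K$.

\eIf{$k<T$}{
Apply $u_t=v_k+\sum_{j=1}^kK^{k,j}(x_{s+j}-z_j)$.
}{
Apply $u_t=\pi_{\rm terminal}(x_t)$.
}
}
\end{algorithm}

\section{Online Safety Verification}

\subsection{Error Dynamics}

Let $A_k,B_k$ be the Jacobians of $f$ with respect to $x$ and $u$ at $(z_k,v_k)$. Let $A_k^d,B_k^d$ be those of $g(x,u)d$; they are linear in $d$. Write $g_k=g(z_k,v_k)$, $\Delta x_k=x_k-z_k$ and $\Delta u_k=u_k-v_k$. The Taylor remainder $r_k$ of (\ref{system}) is defined by
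\begin{equation}\label{taylor}
\begin{aligned}
&\Delta x_{k+1}-A_k\Delta x_k-B_k\Delta u_k\\
&\qquad=g_kd_k+A_k^{d_k}\Delta x_k+B_k^{d_k}\Delta u_k+r_k .
\end{aligned}
\end{equation}
As in \cite{li}, the data include a \emph{curvature bound}, that is, a vector $\mu\ge0$ such that
\begin{equation}\label{curv}
|r_k|\le\|(\Delta x_k,\Delta u_k)\|_\infty^2\,\mu
\end{equation}
whenever $x_k,z_k\in\X$, $u_k,v_k\in\U$ and $d_k\in\D$.

\subsection{The SOCP and Its Guarantees}

The variables of the SOCP are scalars $V,\lambda_k,\eta_k$, vectors $\sigma_k\in\mathbb{R}^n$, and block lower-triangular matrices $\Phi^x\in\mathbb{R}^{Tn\times Tn}$ and $\Phi^u\in\mathbb{R}^{Tm\times Tn}$. We number block rows $1,\dots,T$ and block columns $0,\dots,T-1$. The $k$-th block rows $\Phi^x_k,\Phi^u_k$ thus vanish in the block columns $j\ge k$. Set $\Phi^x_0=0$, $\Phi^u_0=0$, $\lambda_0=0$ and $\Sigma_k={\rm diag}(\sigma_k)$. Let $P_k$ extract the block $\xi_k$ from a vector $\xi=(\xi_0,\dots,\xi_{T-1})$. The program minimizes $V$ subject to
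\begin{subequations}\label{socp}
\begin{align}
&\Phi^x_{k+1}-A_k\Phi^x_k-B_k\Phi^u_k=\Sigma_kP_k,\label{affine}\\
&|g_kd|+|A_k^d\Phi^x_k|\one+|B_k^d\Phi^u_k|\one+\lambda_k\mu\le\sigma_k,\label{budget}\\
&\max\{\|\Phi^x_k\|_\infty,\|\Phi^u_k\|_\infty\}\le\eta_k,\quad\eta_k^2\le\lambda_k,\label{cone}\\
&H_xz_k+|H_x\Phi^x_k|\one\le h_x+V\one,\label{state}\\
&H_uv_k+|H_u\Phi^u_k|\one\le h_u,\quad H_uv_0\le h_u+V\one,\label{input}\\
&R_xz_T+|R_x\Phi^x_T|\one\le r_x+V\one.\label{target}
\end{align}
\end{subequations}
The ranges are $0\le k<T$ and $d\in\mathcal{V}_\D$ in (\ref{affine})--(\ref{budget}), $1\le k<T$ in (\ref{cone}), $0\le k\le T$ in (\ref{state}), and $1\le k\le T$ in (\ref{input}). This is the program of \cite{li} written by block rows, with its cone constraint expanded to $\eta_k^2\le\lambda_k$.

By (\ref{affine}) and (\ref{budget}), $\Phi^x$ is lower triangular with diagonal $(\sigma_0,\dots,\sigma_{T-1})\ge0$. The gain in \cite{li} is $K=\Phi^u(\Phi^x)^{-1}$, which presupposes that this diagonal is positive. We assume so until Proposition \ref{singular}. Then $K$ is block lower triangular, and we index its blocks by $1\le j\le k\le T$. With bold letters stacking the times $1,\dots,T$, it defines the causal feedback
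\begin{equation}\label{feedback}
u_0=v_0,\qquad \mathbf{u}=\mathbf{v}+K(\mathbf{x}-\mathbf{z}).
\end{equation}

\begin{theorem}[worst-case reach-avoid value]\label{finite}
Take any feasible point of (\ref{socp}) with $\Phi^x$ invertible. Assume (\ref{curv}), and if $V>0$ assume it with $\{h\le V\}$ in place of $\X$. Then every trajectory of (\ref{system}) from $x_0=z_0$ under (\ref{feedback}) has reach-avoid value at most $V$, and $u_1,\dots,u_T\in\U$.
\end{theorem}

\begin{proof}
Fix a trajectory and put $\xi=(\Phi^x)^{-1}(\mathbf{x}-\mathbf{z})$. By the definitions of $\xi$ and $K$,
\begin{equation}\label{coords}
\Delta x_k=\Phi^x_k\xi,\qquad\Delta u_k=\Phi^u_k\xi,\qquad 0\le k\le T.
\end{equation}
Multiplying (\ref{affine}) by $\xi$ and comparing with (\ref{taylor}) gives
\begin{equation}\label{key}
\Sigma_k\xi_k=g_kd_k+A_k^{d_k}\Phi^x_k\xi+B_k^{d_k}\Phi^u_k\xi+r_k .
\end{equation}

We induct on $k=0,\dots,T$, with the hypothesis that $|\xi_j|\le\one$ for all $j<k$. It is empty for $k=0$. Only these blocks of $\xi$ enter (\ref{coords}) at time $k$, so
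\begin{equation}\label{triangle}
|M\Phi^x_k\xi|\le|M\Phi^x_k|\one,\qquad|N\Phi^u_k\xi|\le|N\Phi^u_k|\one
\end{equation}
for all matrices $M,N$. Hence (\ref{state}) gives $h(x_k),h(z_k)\le V$, and (\ref{input}) gives $u_k,v_k\in\U$ if $k\ge1$. If $k=T$, then (\ref{target}) gives $l(x_T)\le V$ and we are done.

If $k<T$, then $|r_k|\le\lambda_k\mu$. Indeed $r_0=0$, and for $k\ge1$ we have just checked that (\ref{curv}) applies, so (\ref{coords}) and (\ref{cone}) give the bound. The left side of (\ref{budget}) is convex in $d$, so (\ref{budget}) holds at $d_k$. Now (\ref{key}), (\ref{triangle}) and (\ref{budget}) yield $\Sigma_k|\xi_k|\le\sigma_k$, that is, $|\xi_k|\le\one$.
\end{proof}

\begin{theorem}[persistent safety guarantee]\label{main}
Assume the curvature bound (\ref{curv}) and a safe terminal controller. Suppose that Algorithm \ref{alg} accepts at $t=0$ and that the accepted matrices $\Phi^x$ are invertible. Then $x_t\in\X$ and $u_t\in\U$ for all $t\ge0$, for all proposed inputs and all disturbances in $\D$.
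\end{theorem}

\begin{proof}
Fix $t$ and let $s\le t$ be the latest time of acceptance. From $s$ through $t$, the filter runs an initial part of one fixed strategy: use (\ref{feedback}) for $T$ steps, then use $\pi_{\rm terminal}$ forever. Since $V\le0$, the first input of this strategy lies in $\U$ by (\ref{input}). By Theorem \ref{finite}, the strategy respects both constraints until it reaches $\R$ at time $s+T$. From there the terminal controller respects them by assumption.
\end{proof}

This completes the proof of the main theorem. Optimality was not used, so the solver may stop at any feasible point with $V\le0$.

\subsection{Singular Responses}

The constraints (\ref{socp}) can allow entries of $\sigma_k$ to vanish, for instance when $g_0$ has a zero row. The same argument handles this case. Let $E_k$ be the diagonal matrix with ones where $\sigma_k$ vanishes and zeros elsewhere, and let $E={\rm blkdiag}(E_0,\dots,E_{T-1})$. Then $\Phi^x+E$ is lower triangular with positive diagonal, and $E=0$ when $\Phi^x$ is invertible.

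\begin{proposition}\label{singular}
With $K=\Phi^u(\Phi^x+E)^{-1}$, Theorems \ref{finite} and \ref{main} hold without the invertibility assumption.
\end{proposition}

\begin{proof}
Put $\xi=(\Phi^x+E)^{-1}(\mathbf{x}-\mathbf{z})$, so that $\Delta u_k=\Phi^u_k\xi$ and $\Delta x_{k+1}=\Phi^x_{k+1}\xi+E_k\xi_k$. Add to the induction hypothesis that $E_j\xi_j=0$ for $j<k$. Then (\ref{coords}) holds at time $k$, and (\ref{key}) holds with $(\Sigma_k+E_k)\xi_k$ on the left. The same estimates give $(\Sigma_k+E_k)|\xi_k|\le\sigma_k$. Hence $|\xi_k|\le\one$ and $E_k\xi_k=0$. The proof of Theorem \ref{main} is unchanged.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Two scalar examples explain the corrections. Both use $h(x)=|x|-1$, $l(x)=|x|-\frac12$, the input constraints $\pm u\le2$, and $\pi_{\rm terminal}=0$.

\subsection{The Printed Switching Rule Is Unsafe}

Let $x_{k+1}=u_k+d_k$ with $\D=[-\frac14,\frac14]$. The terminal controller is safe and $\mu=0$ is a curvature bound. Take $T=1$, and use
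\[
\pi(x)=\max\{0,\,2-8|x|\}
\]
both as $\pi_{\rm ra}$ and to propose inputs.

From $x_0=\frac34$, the rollout has $v_0=0$, $z_1=0$ and $v_1=2$. The optimum of (\ref{socp}) is $V=-\frac14$, with $\Phi^x=\sigma_0=\frac14$ and $\Phi^u=0$, so the plan is accepted. Let $d_0=0$. At $x_1=0$ the proposed input is $2$. Its rollout has $z_1=2$, so (\ref{state}) forces $V\ge1$ and it is rejected.

Now $k=T$. The test $k\le T$ of \cite{li} applies the stored input $v_1=2$, and $x_2\ge\frac74$ lies outside $\X$. The cause is that (\ref{socp}) certifies $x_T\in\R$ but says nothing about the successor of $x_T$ under the stored feedback. The printed and corrected rules agree on every run that never has $T$ consecutive rejections, so the printed rule is safe on those runs.

\subsection{Positive Values Need a Wider Curvature Bound}

Let $x_{k+1}=\varphi(x_k)+u_kd_k$ with $\D=[-1,1]$, where $\varphi$ is smooth, vanishes on $[-1,1]$, and has $\varphi(2)=10$. The terminal controller is safe, and $\mu=0$ satisfies (\ref{curv}) on $\X\times\U$.

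Take $T=2$, $\bar x=0$, $\bar u=2$ and $\pi_{\rm ra}\equiv1$. Then $z_k=0$ and $A_k=B_k=0$, so $\Phi^x={\rm diag}(\sigma_0,\sigma_1)$. Constraint (\ref{budget}) forces $\sigma_0\ge2$, and (\ref{state}) then forces $V\ge1$. The optimum $V=1$ is attained at
\[
\Phi^u=0,\quad(\sigma_0,\sigma_1)=(2,1),\quad\eta_1=2,\quad\lambda_1=4.
\]
The disturbances $d_0=1$ and $d_1=0$ give $x_1=2$ and $x_2=10$. Thus $h(x_2)=9>V$, and the extra hypothesis for $V>0$ cannot be dropped from Theorem \ref{finite}.

\section{Conclusion}

Once its terminal switch is placed at step $T$, the filter of Li, Hu, Zhao and Liu is persistently safe under their assumptions. In the coordinates $\xi=(\Phi^x)^{-1}(\mathbf{x}-\mathbf{z})$, the equality constraint of the SOCP becomes the recursion (\ref{key}), and the inequality constraints keep that recursion in the unit cube. Safety at any time then follows from the most recently accepted plan.

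\end{document}
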